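# EXACT DECENTRALIZATION UNDER INCREASING RETURNS IN LARGE ECONOMIES WITH RANDOM FIXED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ plants of bounded size that share given resources. Each chooses among boundedly many strongly concave techniques, whose fixed costs are independent and have bounded densities. With techniques held fixed, aggregate demand is assumed to be nearly smooth, with slope $-S$ of order $N$, on a price region surrounding the competitive price of the convexified economy. A buyer who changes the total purchase by $d$ is charged $p\cdot d+\frac12 d\cdot S^{-1}d$.

We prove that, except with probability $O(N^{-1}\log^3N)$, the global optimum is the one and only market-clearing allocation, with prices in that region, that no group of $C\log N$ or fewer managers wishes to alter. Without groups, and for large $N$, noisy individual profit-seeking from any starting point yields the exact optimum with probability $1-\varepsilon$ after $O(N\log N)$ decisions. The first result fails in general for any other quadratic charge of this order.

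## I. Introduction

**I.1.** The allocation of $M$ commodities among $N$ plants leads to the problem of maximizing

$$f(x)=\sum_{n=1}^N f_n(x_n)\quad\text{subject to}\quad h(x)=\sum_{n=1}^N h_n(x_n)\le\xi. \tag{1}$$

Here $x_n$ is the plan of plant $n$, $f_n$ its net output, $h_n$ its vector of inputs, and $\xi$ the vector of available amounts. The Lagrangian expression is

$$f(x)+p\cdot(\xi-h(x)). \tag{2}$$

For a given price vector $p$, each manager can maximize his own part of (2) without knowing the other technologies.

**I.2.** Two results form our point of departure.

A. (Kuhn and Tucker [2].) If $f$ is concave, $h$ is convex, and a constraint qualification holds, the solutions of (1) are exactly the $x$-components of the non-negative saddle-points of (2). Thus every optimum is sustained by prices, and whatever is sustained by prices is an optimum.

B. (Arrow and Hurwicz [1, Theorems 1–3].) Without convexity, a regular constrained maximum is still a local saddle-point of a modified expression. For $\xi>0$ this can be written

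$$f(x)+\sum_m y_m\left[1-(h_m(x)/\xi_m)^{1+\eta_m}\right], \tag{3}$$

where the exponents $\eta_m$ are suitable and sufficiently large.

**I.3. Game interpretation.** Arrow and Hurwicz read (3) as a game between plant managers and the custodians of the commodities, in which the price rises with the quantity bought. Their purpose was to extend decentralized allocation to increasing returns; see also [3].

Result B, however, does not distinguish the optimum from inferior local maxima, and it gives only a lower requirement on the exponents. Three questions remain:

- Can a price schedule restore both halves of A for the global optimum?
- Can the managers find that optimum from an arbitrary starting point?
- How steep should the schedule be?

**I.4. Decentralization.** The later literature gives partial answers of three kinds.

First, there are obstructions. Calsamiglia [4] showed that, under a regularity requirement on mechanisms, no finite-dimensional message space suffices for exact optimality throughout a class of economies with increasing returns.

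Second, exactness can be obtained by giving up simple common prices or individual decisions. The stochastic process of Hurwicz, Radner and Reiter [5] works with sets of proposed trades. The prices of O'Neill et al. [6] include plant-specific payments computed after (1) has been solved. Global saddle-points of augmented Lagrangians [7] require a joint maximization over all plans.

Third, in large economies common prices are approximately adequate (Starr [8], Aubin and Ekeland [9]). Milgrom and Watt [10] obtain feasible, approximately efficient allocations by means of markups. Dey and Xu [11] show that the duality gap tends to zero under smoothness assumptions. Hübner [12] bounds from below the probability that it is exactly zero; his bound approaches one when nearly all participants are convex.

## II. An Exact Allocation Game

**II.1.** We answer the three questions for large economies with plants of bounded size, price-responsive aggregate demand, and random fixed costs. Every plant may have a nonconvex technology. Apart from the fixed costs, all data are arbitrary within the conditions of II.3.1.

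There are four theorems. Theorem 1 is auxiliary: under the proper schedule, the private gain of a small group equals the social gain up to an error of order about $N^{-2}$. Theorem 2 restores both halves of A with probability close to one. Theorem 3 gives an adjustment process that needs no groups. Theorem 4 shows that the quadratic term of the schedule can in general be neither smaller nor larger.

Several ingredients are borrowed:

- The principle that efficiency follows when private gain equals social gain is that of Groves [13] and of Makowski and Ostroy [14].
- Price impact is measured by the inverse slope of the rest of the market in Weretka's theory of convex oligopoly [15], where equilibria are generically inefficient.
- That few items are nearly marginal in a random program underlies the centralized algorithm of Dyer and Frieze [16].
- Lemma 2 is the isolation argument of [17], in the continuous form of [18].
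- The choice rule of Theorem 3, and its connection with Gibbs distributions, are as in Blume [19].

**II.2.1. Principles of notation.** The Euclidean norm is $|\cdot|$, and inequalities between symmetric matrices refer to their quadratic forms. We take $N\ge2$. A single number $L\ge2$ bounds the data. The letter $C$, and the constants in $O(\cdot)$, depend only on $L$ and may change from line to line. There is no separate dependence on $M$. Through II.3.4, and in Appendix 1, each such constant is at most an absolute power of $L$.

**II.2.2. Symbols.**

(N.1) Plant $n$ has a finite set $J_n$ of *modes*. Mode $j$ has a nonempty compact convex input set $X_{nj}\subset\mathbb R^M$, a continuous production function $f_{nj}$ on it, and a fixed cost $c_{nj}$.

(N.2) A plan is a pair $x_n=(j,z)$ with $z\in X_{nj}$. We put $f_n(x_n)=f_{nj}(z)-c_{nj}$ and $h_n(x_n)=z$. This allows set-up costs, minimum scales, indivisible projects, shutting down, and better techniques at larger scales.

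(N.3) A *configuration* $\kappa=(\kappa_1,\dots,\kappa_N)$ assigns a mode to each plant. The number of plants at which two configurations differ is $\operatorname{dist}(\kappa,\kappa')$.

(N.4) The profit functions are

$$\pi_{nj}(p)=\max_{z\in X_{nj}}[f_{nj}(z)-p\cdot z]-c_{nj},\qquad \pi_n(p)=\max_j\pi_{nj}(p).$$

(N.5) Prices are quoted in a fixed compact convex set $P\subset\mathbb R_+^M$ with nonempty interior.

### II.3.1. Definition of a regular economy and of equilibrium

**A. The first regularity condition.** Each plant has at most $L$ modes. The quantities $|z|$ and $|f_{nj}(z)|$ for $z\in X_{nj}$, $|c_{nj}|$, and $|p|$ for $p\in P$ are at most $L$. Each function $f_{nj}(z)+|z|^2/(2L)$ is concave.

It follows that the maximizer $z_{nj}(p)$ in (N.4) is unique and $L$-Lipschitz on $\mathbb R^M$. The function $\pi_{nj}$ is convex and $L$-Lipschitz, with gradient $-z_{nj}$. Let $S_{nj}(p)$ be its Hessian where that exists, and a fixed limit of nearby Hessians elsewhere. Then $0\le S_{nj}\le LI$. Put

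$$z_\kappa(p)=\sum_n z_{n\kappa_n}(p),\qquad S_\kappa(p)=\sum_n S_{n\kappa_n}(p).$$

Thus $S_\kappa$ measures the response of demand to prices when no plant changes mode. Neither $z_\kappa$ nor $S_\kappa$ depends on the fixed costs.

**B. The second regularity condition.** For all $\kappa$ and all $p,q\in P$,

$$S_\kappa(p)\ge (N/L)I, \tag{4}$$

$$|z_\kappa(q)-z_\kappa(p)+S_\kappa(p)(q-p)|\le L|q-p|\,(N|q-p|+\log N). \tag{5}$$

For suitable $L$, (5) holds if the $S_{nj}$ are uniformly Lipschitz. It also allows kinks, such as those caused by capacities, provided at most $O(Nt+\log N)$ plants have a kink in any ball of radius $t$.

**C. The third regularity condition.** The fixed costs $c_{nj}$ are independent random variables. Apart from at most one mode of each plant, each has a density bounded by $L$. All other data are nonrandom.

An economy satisfying A, B and C is called *regular*.

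**D. Interior economies.** Define

$$D_\kappa(p)=\sum_n\pi_{n\kappa_n}(p)+p\cdot\xi,\qquad D(p)=\max_\kappa D_\kappa(p).$$

By (4), these functions are $(N/L)$-strongly convex on $P$. Let $p(\kappa)$ and $p^\circ$ be their respective minimizers on $P$, and put

$$W(\kappa)=D_\kappa(p(\kappa)).$$

The economy is *interior* if $P$ contains the ball of radius $1/L$ about $p^\circ$. This property may depend on the realized costs. When it holds, $p^\circ$ is the competitive price of the convexified economy.

Let $x(\kappa)$ be the allocation with plans $(\kappa_n,z_{n\kappa_n}(p(\kappa)))$. Every feasible $x$ with configuration $\kappa$ satisfies

$$f(x)\le f(x)+p(\kappa)\cdot(\xi-h(x))\le W(\kappa), \tag{6}$$

and $f(x)=W(\kappa)$ requires $x=x(\kappa)$. If $p(\kappa)$ is interior to $P$, then $\nabla D_\kappa=\xi-z_\kappa$ vanishes there. In that case $x(\kappa)$ clears the markets and has value $W(\kappa)$.

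**E. Equilibrium.** When the configuration is $\kappa$ and the price is $p$, a change $d$ in total purchases costs $p\cdot d+\psi(d)$. The surcharge $\psi=\psi_{\kappa,p}$ is *admissible* if it is continuous, non-negative, and satisfies

$$\left|\psi(d)-\tfrac12\, d\cdot S_\kappa(p)^{-1}d\right|\le L|d|^3/N^2 \tag{7}$$

for every $d$ of the form $h(x')-h(x)$. The quadratic form itself is the main example. The corresponding modified Lagrangian expression is

$$\Phi(x,p)=f(x)+p\cdot(\xi-h(x))-\psi(h(x)-\xi).$$

*Definition.* An allocation $x$, with configuration $\kappa$, is a *$k$-equilibrium* at a price $p\in P$ if $h(x)=\xi$ and no change in the plans of $k$ or fewer plants raises $\Phi$, with $p$ and $\psi_{\kappa,p}$ held fixed. Equivalently, markets clear and no group of at most $k$ managers, buying jointly, can increase its total profit.

In such an equilibrium each plant uses the input $z_{n\kappa_n}(p)$. Otherwise, moving a fraction $t$ of the way toward that input would gain at least a positive multiple of $t$, at a surcharge $O(t^2)$. Hence $z_\kappa(p)=\xi$, so that $p=p(\kappa)$ and $x=x(\kappa)$.

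### II.3.2. Theorem 1

Fix $\kappa$ and write $p=p(\kappa)$. Let $A$ be a set of at most $m$ plants, $1\le m\le N$, and let $\kappa'$ agree with $\kappa$ outside $A$. The best gain available to $A$ in the modes $\kappa'$ is

$$G_A(\kappa,\kappa')=\max_{z_n\in X_{n\kappa'_n}}\Big\{\sum_{n\in A}\big[f_{n\kappa'_n}(z_n)-c_{n\kappa'_n}-p\cdot z_n-\pi_{n\kappa_n}(p)\big]-\psi\Big(\sum_{n\in A}[z_n-z_{n\kappa_n}(p)]\Big)\Big\}.$$

Without the surcharge it would be $v=D_{\kappa'}(p)-D_\kappa(p)$.

**Theorem.** *Assume the first two regularity conditions and an admissible surcharge.*

*(a) There is $C_0=C_0(L)$ such that both $G_A(\kappa,\kappa')$ and $W(\kappa')-W(\kappa)$ lie in $[v-C_0m^2/N,\ v]$. Moreover $|p(\kappa')-p(\kappa)|\le4L^2m/N$.*

*(b) If $p(\kappa)$ and $p(\kappa')$ are interior to $P$, then*

$$\big|G_A(\kappa,\kappa')-[W(\kappa')-W(\kappa)]\big|\le C\,m^2(m+\log N)/N^2. \tag{8}$$

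**Proof.** (a) The function $D_{\kappa'}-D_\kappa$ is $2Lm$-Lipschitz. Strong convexity of $D_\kappa$ therefore gives, for $q\in P$,

$$D_{\kappa'}(q)\ge D_{\kappa'}(p)+\frac N{2L}|q-p|^2-2Lm|q-p|. \tag{9}$$

Since $D_{\kappa'}(p)=W(\kappa)+v$, the assertions about $W$ and $p(\kappa')$ follow.

Put $d=z_{\kappa'}(p)-z_\kappa(p)$, so that $|d|\le2Lm$. Since $\psi\ge0$, we have $G_A\le v$. The choice $z_n=z_{n\kappa'_n}(p)$ gives

$$G_A\ge v-\psi(d), \tag{10}$$

and $\psi(d)\le Cm^2/N$ by (4) and (7).

(b) Write $S=S_\kappa(p)$, $\tau=p(\kappa')-p$, and $\rho=m^2(m+\log N)/N^2$. We show that both quantities in (8) equal

$$v-\tfrac12\, d\cdot S^{-1}d+O(\rho). \tag{11}$$

By interiority, $\nabla D_{\kappa'}(p)=-d$ and $\nabla D_{\kappa'}(p+\tau)=0$. Also $\|S_{\kappa'}(p)-S\|\le Lm$. Applying (5) to $\kappa'$, and integrating it along the segment from $p$ to $p+\tau$, we obtain

$$|S\tau-d|\le Cm(m+\log N)/N,$$

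$$W(\kappa')-W(\kappa)=v-d\cdot\tau+\tfrac12\tau\cdot S\tau+O(\rho).$$

Now

$$-d\cdot\tau+\tfrac12\tau\cdot S\tau=-\tfrac12d\cdot S^{-1}d+\tfrac12(S\tau-d)\cdot S^{-1}(S\tau-d).$$

The last term is $O(\rho)$, because $m+\log N\le2N$. This proves (11) for the change in $W$.

For $G_A$, the lower bound follows from (10) and (7). For the upper bound put $\sigma=S^{-1}d$. Every vector $e$ satisfies $\frac12e\cdot S^{-1}e\ge\sigma\cdot e-\frac12\sigma\cdot d$. Using this and (7) in the definition of $G_A$,

$$G_A\le\sum_{n\in A}\big[\pi_{n\kappa'_n}(p+\sigma)+\sigma\cdot z_{n\kappa_n}(p)-\pi_{n\kappa_n}(p)\big]+\tfrac12\sigma\cdot d+O(\rho).$$

The profit functions of the modes have $L$-Lipschitz gradients, so the sum is at most $v-\sigma\cdot d+\frac12mL|\sigma|^2$. Since $|\sigma|\le Cm/N$, (11) follows. ∎

### II.3.3. Marginal plants

We measure losses in units of $1/N$.

(N.6) $\lambda_{nj}(p)=N[\pi_n(p)-\pi_{nj}(p)]$.

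(N.7) $\gamma_n(p)$ is the second smallest of the numbers $\lambda_{nj}(p)$, $j\in J_n$, counted with multiplicity. It is $\infty$ if there is only one mode. Both $\lambda_{nj}$ and a finite $\gamma_n$ are $2LN$-Lipschitz.

(N.8) $\Lambda(\kappa)=\sum_n\lambda_{n\kappa_n}(p(\kappa))=N[D(p(\kappa))-W(\kappa)]$.

(N.9) $H(\kappa)=N[D(p^\circ)-W(\kappa)]$ and $r(\kappa)=N|p(\kappa)-p^\circ|$.

Split $H$ at $D_\kappa(p^\circ)$, and use the strong convexity of $D_\kappa$ and the inequality $D(p^\circ)\le D(p(\kappa))$. This gives

$$\sum_n\lambda_{n\kappa_n}(p^\circ)+\frac{r(\kappa)^2}{2L}\le H(\kappa)\le\Lambda(\kappa). \tag{12}$$

The following lemmas concern regular economies. The first two are proved in Appendix 1.

**Lemma 1.** *For each integer $s\ge1$ there is an event $E_s$, of probability at least $1-e^{-s}$, on which*

$$\#\{n:\gamma_n(p^\circ)\le t\}\le C(t+s)\qquad\text{for all }t\ge0.$$

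**Lemma 2.** *For $\delta>0$, with probability at least $1-2L^2\delta$, there is a configuration $\kappa^*$ such that*

$$W(\kappa^*)>W(\kappa)+\delta/N\qquad\text{for all }\kappa\ne\kappa^*. \tag{13}$$

We record some consequences of $E_s$. By (N.7) and (12), every $\kappa$ satisfies

$$\#\{n:\gamma_n(p(\kappa))\le t\}\le C\big(t+\sqrt{\Lambda(\kappa)}+s\big). \tag{14}$$

Integrating the two counting bounds against $e^{-t/2}$ gives

$$\sum_ne^{-\gamma_n(p(\kappa))/2}\le C\big(\sqrt{\Lambda(\kappa)}+s\big),\qquad\sum_ne^{-\gamma_n(p^\circ)/2}\le Cs. \tag{15}$$

Let $\kappa^\circ$ consist of best modes at $p^\circ$. If $\kappa_n\ne\kappa^\circ_n$, then $\gamma_n(p^\circ)\le\lambda_{n\kappa_n}(p^\circ)\le H(\kappa)$. Hence

$$\operatorname{dist}(\kappa,\kappa^\circ)\le C(H(\kappa)+s). \tag{16}$$

**Lemma 3.** *Let the surcharge be admissible. On $E_s$, if $\kappa$ maximizes $W$ or is the configuration of a $k$-equilibrium, then $H(\kappa)\le Cs$.*

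*Suppose also that the economy is interior, $s\le N$, and $N\ge C$. Then $|p(\kappa)-p^\circ|\le1/(2L)$ for each such $\kappa$. If (13) holds as well, $x(\kappa^*)$ is the only optimal allocation.*

**Proof.** Apply Theorem 1(a) to one plant changing to its best mode at $p(\kappa)$. This change does not raise $W$ in the first case and is not profitable in the second. In either case, $\lambda_{n\kappa_n}(p(\kappa))\le C_0$ for all $n$.

A plant with a positive loss then has $\gamma_n(p(\kappa))\le C_0$. So (14) yields $\Lambda\le C(\sqrt\Lambda+s)$, whence $H\le\Lambda\le Cs$.

By (12), $|p(\kappa)-p^\circ|\le C\sqrt s/N$, which gives the second assertion. In particular $p(\kappa^*)$ is interior to $P$, and the last assertion follows from (6). ∎

### II.3.4. Theorem 2

**Theorem.** *Let the economy be regular, the surcharge admissible, and $1\le k\le N$. Outside a set of cost vectors of probability at most*

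$$C\left(e^{-k/C}+\frac{k^2(k+\log N)}N\right), \tag{17}$$

*the following holds whenever the economy is interior. Problem (1) has exactly one optimal allocation. That allocation is a $k$-equilibrium, and there is no other $k$-equilibrium.*

**Proof.** We may assume $C\le k\le N^{1/3}$ for a sufficiently large $C$, since otherwise (17) can be made to exceed one.

On $E_s$, Lemma 3 and (16) show that a maximizer of $W$ and an equilibrium configuration differ in at most $C_1s$ plants, for some $C_1=C_1(L)\ge1$. Take $s=\lfloor k/C_1\rfloor$. Take $\delta$ to be $N$ times the right side of (8) with $m=k$. By Lemmas 1 and 2, both $E_s$ and (13) hold outside a set of probability (17). Assume that they hold and that the economy is interior. By Lemma 3, $x(\kappa^*)$ is the only optimum, and it clears the markets.

*The optimum is an equilibrium.* Let a group $A$ of at most $k$ managers change its plans, producing the configuration $\kappa'$. If $\kappa'=\kappa^*$, its gain is at most $v=0$. Otherwise, Theorem 1(a) gives

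$$|p(\kappa')-p^\circ|\le\frac1{2L}+\frac{4L^2k}N<\frac1L.$$

So (8) applies, and by (13),

$$G_A(\kappa^*,\kappa')\le W(\kappa')-W(\kappa^*)+\delta/N<0.$$

*Every equilibrium is the optimum.* Suppose $x(\kappa)$ is a $k$-equilibrium with $\kappa\ne\kappa^*$. The set $A$ on which the two configurations differ has at most $C_1s\le k$ members. Both prices are interior by Lemma 3. Hence

$$G_A(\kappa,\kappa^*)\ge W(\kappa^*)-W(\kappa)-\delta/N>0,$$

a contradiction. ∎

*Note 1.* For $k=\lceil C\log N\rceil$ the exceptional probability is $O(N^{-1}\log^3N)$. For a prescribed probability $\varepsilon<1/2$ and large $N$, groups of size $O(\log(1/\varepsilon))$ suffice, independently of $N$.

*Note 2.* The constant in (17) is polynomial in $L$. The exceptional probability can therefore still be made to tend to zero when $L$ grows like a sufficiently small power of $N$, with $k$ also a small power of $N$. In particular, the random part of the fixed costs may shrink as the economy grows.

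*Note 3.* For $k=1$, Lemma 3 and (6) show that with probability at least $1-e^{-s}$ every equilibrium loses at most $Cs/N$ of total output.

### II.3.5. Theorem 3

We now dispense with groups. Fix $\beta\ge1$. When the configuration is $\kappa$, the custodians announce $p(\kappa)$ and the surcharge. One step of the process consists of three operations.

1. A manager $n$ is drawn uniformly at random.
2. He chooses mode $j$ with probability proportional to $\exp[\beta N G_{\{n\}}(\kappa,\kappa^{n,j})]$. Here $\kappa^{n,j}$ is $\kappa$ with its $n$-th mode replaced by $j$.
3. With modes held fixed, prices adjust to $p(\kappa^{n,j})$ and inputs adjust to the prices.

The second operation uses only the manager's own technology and the announcement. The third is an ordinary convex price adjustment. Indeed, for any configuration $\kappa$ the rule

$$p\leftarrow\operatorname{proj}_P\big(p+[z_\kappa(p)-\xi]/(LN)\big)$$

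is projected gradient descent for $D_\kappa$, and converges geometrically at a rate depending only on $L$. We regard this adjustment as completed between steps. Intermediate allocations are proposals; they clear the markets whenever the price is interior to $P$.

**Theorem.** *For each $L$ and $\varepsilon\in(0,1)$ there are $\beta$, $T$ and $N_0$, depending only on $L$ and $\varepsilon$, with the following property. Let the economy be regular, the surcharge admissible, and $N\ge N_0$. Exclude a set of cost vectors of probability at most $\varepsilon$, and suppose the economy is interior. Then, from every initial configuration and for every*

$$t\ge8N\log N+TN,$$

*the allocation after $t$ steps is exactly the optimal allocation with probability at least $1-\varepsilon$.*

*Note.* The order $N\log N$ cannot be reduced when managers are drawn uniformly. If a fixed fraction of the plants start in wrong modes, that order of draws is needed merely to reach each of them once.

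### II.3.6. Proof of Theorem 3

Take $s=\lceil\log(2/\varepsilon)\rceil$ and $\delta=\varepsilon/(4L^2)$. Fix costs for which $E_s$ and (13) hold and the economy is interior. By Lemma 3, it suffices to show that the configuration at time $t$ is $\kappa^*$ with probability at least $1-\varepsilon$.

We compare the actual process with an *ideal* process, in which $G_{\{n\}}(\kappa,\kappa')$ is replaced by $W(\kappa')-W(\kappa)$. Part A shows that both processes bring $H$ down to a bounded level. Part B shows that the ideal process then finds $\kappa^*$. Part C shows that the actual process follows it.

**A. Descent.** Consider either process at $\kappa$, and suppose manager $n$ is drawn. Write $\lambda_j=\lambda_{nj}(p(\kappa))$, $\gamma=\gamma_n(p(\kappa))$ and $i=\kappa_n$. Let $j_0$ be a best mode at $p(\kappa)$.

By Theorem 1(a), the exponent attached to mode $j$, divided by $\beta$, lies between $\lambda_i-\lambda_j-C_0$ and $\lambda_i-\lambda_j$. Comparing with $j_0$, we see that $j$ is chosen with probability at most

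$$\min\{1,e^{\beta(C_0-\lambda_j)}\}\le e^{C_0-\lambda_j}.$$

The resulting change in $H$ is zero if $j=i$. In all cases it is at most

$$\lambda_j-\lambda_i+C_0\mathbf 1_{j\ne j_0}+C_0\mathbf 1_{i\ne j_0}.$$

Since $\lambda_j\ge\gamma$ for $j\ne j_0$, its expectation is at most

$$\sum_{j\ne j_0}(\lambda_j+C_0)e^{C_0-\lambda_j}+\Big(C_0\mathbf 1_{i\ne j_0}-\frac{\lambda_i}2\Big)-\frac{\lambda_i}2\le Ce^{-\gamma/2}-\frac{\lambda_i}2.$$

Average over $n$ and apply (15) and (12):

$$\mathbb E[\Delta H\mid\kappa]\le\frac{C(\sqrt\Lambda+s)-\Lambda/2}N\le\frac{Cs-H(\kappa)/4}N. \tag{18}$$

The first regularity condition gives $H\le\Lambda\le CN^2$ in every state. Iterating (18), we obtain $C_2=C_2(L)$ such that

$$\mathbb E H(\kappa_t)\le C_2s\qquad\text{for }t\ge8N\log N. \tag{19}$$

At each such time, $H(\kappa_t)\le b:=4C_2s/\varepsilon$ with probability at least $1-\varepsilon/4$.

**B. The ideal process.** This process resamples one coordinate from its conditional law under

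$$\mu(\kappa)=e^{-\beta H(\kappa)}\Big/\sum_{\kappa'}e^{-\beta H(\kappa')}.$$

It is irreducible and has $\mu$ as its stationary distribution. In particular $\mathbb E_\mu H\le C_2s$, by (19). By (12) and (15),

$$\sum_\kappa e^{-\beta H(\kappa)}\le\sum_\kappa e^{-H(\kappa)}\le\prod_n\sum_je^{-\lambda_{nj}(p^\circ)}\le\exp\Big(L\sum_ne^{-\gamma_n(p^\circ)}\Big)\le e^{Cs}. \tag{20}$$

Since $H(\kappa^*)\le Cs$, (13) and (20) give

$$\frac{1-\mu(\kappa^*)}{\mu(\kappa^*)}\le e^{Cs-(\beta-1)\delta}.$$

Fix $\beta$ so that the right side is at most $\varepsilon/4$. By stationarity, the law at any time of the process started at a state $a$ is bounded by $\mu/\mu(a)$. Consequently, if the ideal process starts at $\kappa^*$, it is elsewhere at any given time with probability at most $\varepsilon/4$.

Now let $a$ be any configuration with $H(a)\le b$. By (16), $\operatorname{dist}(a,\kappa^*)\le m:=C(b+s)$. Join $a$ to $\kappa^*$ by correcting these plants one at a time. For a configuration $\kappa$ on this path, Theorem 1(a), applied at $\kappa^*$, gives

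$$H(\kappa)\le H(\kappa^*)+\sum_{n:\,a_n\ne\kappa_n^*}\lambda_{na_n}(p(\kappa^*))+C_0m^2\le Cs+b+2Lm\,r(\kappa^*)+C_0m^2.$$

Since $r(\kappa^*)\le C\sqrt s$, this bound depends only on $L$ and $\varepsilon$. By (20), there is $w=w(L,\varepsilon)>0$ such that $\mu\ge w$ along the whole path.

Let $\kappa,\kappa'$ be consecutive states on the path, and let $Q$ be the ideal transition matrix. Then $Q(\kappa',\kappa)\ge\mu(\kappa)/N$. The mean return time to $\kappa'$ is $1/\mu(\kappa')$, and it is at least $Q(\kappa',\kappa)$ times the mean passage time from $\kappa$ to $\kappa'$. That passage time is therefore at most $N/w^2$.

The mean passage time from $a$ to $\kappa^*$ is thus at most $mN/w^2$. Put $T=\lceil4m/(\varepsilon w^2)\rceil$. By Markov's inequality and the strong Markov property, the ideal process started at $a$ is at $\kappa^*$ after $TN$ steps with probability at least $1-\varepsilon/2$.

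**C. Comparison.** Suppose $H(\kappa)\le N^{3/2}$. For large $N$, (12) and Theorem 1(a) show that $p(\kappa)$ and all the prices $p(\kappa^{n,j})$ are interior to $P$. By (8), corresponding exponents in the two processes differ by at most $\theta=C\beta\log N/N$. Corresponding transition probabilities therefore differ by a factor between $e^{-2\theta}$ and $e^{2\theta}$.

Let $\ell(\kappa)$ be the probability that the ideal process leaves $\kappa$ in one step. In every state, the total variation distance between the two transition laws is then at most

$$\mathbf 1_{H(\kappa)>N^{3/2}}+(e^{2\theta}-1)\ell(\kappa). \tag{21}$$

A move by plant $n$ requires its old mode or its new mode to differ from $\kappa_n^\circ$. Resampling a coordinate preserves $\mu$, so (16) gives

$$\mathbb E_\mu\ell\le\frac2N\,\mathbb E_\mu\operatorname{dist}(\kappa,\kappa^\circ)\le\frac{Cs}N.$$

Also $\mu(H>N^{3/2})\le C_2sN^{-3/2}$.

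Start both processes at $a$, and couple them maximally at each step until they separate. The law of the ideal process is always bounded by $\mu/w$. Summing (21), we find that the probability of separation within $TN$ steps is at most

$$\frac{CsT}{w}\big(N^{-1/2}+e^{2\theta}-1\big).$$

This is at most $\varepsilon/4$ for $N\ge N_0(L,\varepsilon)$.

Finally, apply A to the actual process at time $t-TN$, and apply B and C to the last $TN$ steps. The probabilities of failure sum to at most $\varepsilon/4+\varepsilon/2+\varepsilon/4$. ∎

### II.3.7. Theorem 4

**Theorem.** *Let $S_0$ be a positive definite matrix and $a\ge0$ a nonzero vector. There is a sequence of regular interior economies, with $L$ independent of $N$ and $S_\kappa(p)=NS_0$ throughout $P$, that has the following property.*

*Let the surcharge be $d\cdot Bd/(2N)$, with $B$ a fixed symmetric positive semidefinite matrix, and let $1\le k=o(N)$. Put $q=a\cdot S_0^{-1}a$ and $q'=a\cdot Ba$. In each case below, the stated event has probability bounded away from zero for large $N$.*

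*(a) If $q'<q$, the optimum is not a $k$-equilibrium.*

*(b) If $q'>q$, some $k$-equilibrium is not optimal.*

*(c) If $q'=q$, some $1$-equilibrium is not optimal.*

The proof is in Appendix 2. Equality $q'=q$ for all $a\ge0$ forces $B=S_0^{-1}$. Hence, among these quadratic surcharges, only the one in (7) gives the equivalence of Theorem 2 in all regular interior economies with slope $NS_0$. Part (c) shows that Theorem 2 needs groups.

## III. Game-Theoretical and Economic Interpretation

**III.1. The choice of exponent.** Let $M=1$ and let inputs be non-negative. Expression (3) is then $\Phi$ with $p=(1+\eta)y/\xi$ and

$$\psi(d)=\frac{p\xi}{1+\eta}\big[(1+d/\xi)^{1+\eta}-1\big]-pd,$$

where the power is read as zero for $d<-\xi$. This function is non-negative, and $\psi''(0)=p\eta/\xi$. If $p$ and $\xi/N$ are bounded above and away from zero, Taylor's theorem shows that it is admissible, for suitable $L$, when

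$$\eta=\frac{\xi}{p\,S_\kappa(p)}.$$

Theorems 2 and 3 therefore apply to the power expression of [1], with *the exponent equal to the reciprocal of the elasticity of demand at fixed modes*.

For several commodities, separate exponents produce a diagonal quadratic term. Theorem 4 shows that a quadratic surcharge cannot in general omit the cross terms.

**III.2. Game interpretation.** A manager here pays the increment of the schedule caused by his decision. This differs from the payoffs in [1, III.3], where a quantity-dependent price applies to his whole purchase. In our equilibrium the surcharge is zero, and everyone pays the same linear price.

The surcharge represents the output that other plants lose, beyond its value at current prices, in making room for a discrete change. If it is too small, socially unprofitable changes look profitable. If it is too large, useful changes are prevented. Exactness comes from a separation of scales: the correct surcharge errs by about $N^{-2}$, while the best and second-best configurations typically differ in value by at least an amount of order $N^{-1}$.

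**III.3. Decentralization and its limits.** In Theorem 3 each manager reports a demand and a slope. With the quadratic surcharge, the custodians need only the sums of these reports, and their announcement consists of $M+M(M+1)/2$ numbers. No one reports a fixed cost or the list of his available modes. There is no conflict with [4], since we treat large economies and allow an exceptional set.

The random costs exclude real difficulties. In the example of Appendix 2, take $M=1$ and $S_0=1$. Give the projects different sizes $a_n\in(0,1]$ and nonrandom net values $p_0a_n$, and put $\xi=Nz_0+b$ with $0\le b\le N$. With $P=[p_0-2,p_0+2]$,

$$W(\kappa)=p_0b-\frac1{2N}\Big(\sum_na_n\kappa_n-b\Big)^2,$$

so finding the exact optimum would solve the subset-sum problem.

Our results do not cover a plant comparable in size to the whole market, or divisible activities with exactly constant returns within a mode. The local theory of [1] allows both. We also assume that managers take the schedule as given and report their demands and slopes correctly.

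## Appendix 1

**Proof of Lemma 1.** Fix an integer $t\ge1$, put $m=t+s$, and let $X=\#\{n:\gamma_n(p^\circ)\le t\}$. We show that $\Pr(X\ge Cm)\le e^{-m}$. This is trivial if $m>N$.

Let $A$ be a set of $m$ plants. Replace their fixed costs by zero, and let $p_A$ minimize the resulting function $D$ on $P$. That function is still $(N/L)$-strongly convex, and it differs from the original by a $2Lm$-Lipschitz function. As in (9), $|p_A-p^\circ|\le4L^2m/N$. Hence $\gamma_n(p^\circ)\le t$ implies

$$\gamma_n(p_A)\le t+8L^3m\le9L^3m. \tag{22}$$

Condition on the costs outside $A$. This fixes $p_A$, and the events (22) for $n\in A$ become independent. Each requires the profits of some two modes to differ by at most $9L^3m/N$. There are at most $L^2/2$ pairs of modes, and in each pair at least one cost has density at most $L$. So each event has probability at most $9L^6m/N$. Summing over $A$,

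$$\mathbb E\binom Xm\le\binom Nm\Big(\frac{9L^6m}N\Big)^m\le(9eL^6)^m.$$

Since $\binom Xm\ge(X/m)^m$ for $X\ge m$, Markov's inequality gives $\Pr(X\ge9e^2L^6m)\le e^{-m}$. The sum of these probabilities over $t=1,2,\dots$ is less than $e^{-s}$. Rounding up to a positive integer covers all real $t\ge0$. ∎

**Proof of Lemma 2.** The value $W(\kappa)$ is a nonrandom number minus $\sum_nc_{n\kappa_n}$. Consider a plant $n$ with at least two modes, and a mode $j$ whose cost has density at most $L$. Then

$$\max_{\kappa_n=j}W(\kappa)-\max_{\kappa_n\ne j}W(\kappa)=U-c_{nj},$$

where $U$ is independent of $c_{nj}$. This difference lies in $[-\delta/N,\delta/N]$ with probability at most $2L\delta/N$.

If (13) fails, a maximizer and some other configuration have values within $\delta/N$. They differ at some plant, and one of their two modes there has a cost with density at most $L$. The preceding event occurs for that mode. There are at most $LN$ modes in all, and the lemma follows. ∎

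## Appendix 2

**Proof of Theorem 4.** Let $P$ be the ball of radius $|S_0^{-1}a|$ about a vector $p_0$, chosen so that $P\subset\mathbb R_+^M$. Put

$$F(z)=p_0\cdot(z-z_0)-\tfrac12(z-z_0)\cdot S_0^{-1}(z-z_0).$$

Its domain is a closed ball about $z_0$ containing all the points $z_0-S_0(p-p_0)$, $p\in P$, in its interior. We take $z_0$ large enough for this ball to lie in $\mathbb R^M_+$.

Each plant has two modes. Mode 0 has production function $F$ and no fixed cost. Mode 1 adds an indivisible project: it has production function $F(z-a)+p_0\cdot a+\frac12$, on the translated ball, and a fixed cost $u_n$. The $u_n$ are independent and uniform on $[0,1]$. Let $\xi=Nz_0+Na/2$.

With $i$ projects operating, markets clear at

$$p^{(i)}=p_0+(i/N-\tfrac12)S_0^{-1}a.$$

The price $p^\circ$ lies on the segment from $p^{(0)}$ to $p^{(N)}$. So the economies are regular and interior for a fixed $L$.

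At $p^{(i)}$, project $n$ earns $t_i-u_n$, where $t_i=(1+q)/2-iq/N$. Order the costs as $u_{(1)}<\dots<u_{(N)}$. Let $\kappa^i$ operate the $i$ cheapest projects, and put $Y_i=N(t_i-u_{(i+1)})$. Since the functions $D_\kappa$ are quadratic on $P$,

$$W(\kappa^{i+1})-W(\kappa^i)=\frac{Y_i-q/2}N,\qquad Y_{i+1}\le Y_i-q. \tag{23}$$

We need two facts.

First, let $I$ be a nonempty open subinterval of $(0,q)$. With probability bounded away from zero, $Y_i\in I$ for some $i$ with $|i-N/2|\le\sqrt N$. Indeed, the formula for the density of an order statistic gives

$$\Pr(Y_i\in I)=\int_I\Pr\{\operatorname{Bin}(N-1,\,t_i-y/N)=i\}\,dy.$$

For these $i$ we have $t_i=\frac12+O(N^{-1/2})$. By the de Moivre–Laplace local limit theorem, the integrand is at least a positive constant times $N^{-1/2}$. The events are disjoint by (23), and there are at least $\sqrt N$ of them.

Second, suppose a group of at most $k$ managers changes the number of projects by $m\in\mathbb Z$ and its other inputs by a total $e$. At linear prices, the latter change loses at least $e\cdot S_0^{-1}e/(2k)$. For fixed $\theta\in(0,1)$,

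$$(ma+e)\cdot B(ma+e)\ge(1-\theta)m^2q'-\theta^{-1}e\cdot Be.$$

Since $k=o(N)$, for large $N$ that loss and the surcharge together are at least

$$(1-\theta)m^2q'/(2N). \tag{24}$$

(a) Take $I=(q'/2,q/2)$. If $Y_i\in I$, then $\kappa^i$ is optimal by (23). But the owner of the next project gains $(Y_i-q'/2)/N>0$ by starting it.

(b) Choose $\theta$ with $(1-\theta)q'>q$, and take $I=\big(q/2,\ \min\{q,(1-\theta)q'/2\}\big)$. If $Y_i\in I$, then $\kappa^i$ is not optimal. At $p^{(i)}$, every idle project would earn at most $Y_i/N$, and every operating project earns at least $Y_i/N$. By (24), a group gains at most

$$\big[mY_i-(1-\theta)m^2q'/2\big]/N,$$

which is non-positive for every integer $m$. Hence $x(\kappa^i)$ is a $k$-equilibrium.

(c) Take $I=(7q/8,q)$. Given $u_{(i+1)}$, the larger costs are independent and uniform on $(u_{(i+1)},1)$. So, with conditional probability bounded away from zero, $u_{(i+2)}-u_{(i+1)}<q/(4N)$.

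In that event, operate the $i$ cheapest projects and the $(i+2)$-nd. This is not optimal, since the $(i+1)$-st is cheaper. At $p^{(i+1)}$, every idle project would make a loss, and no operating project loses as much as $3q/(8N)$. By (24) with $\theta=1/4$, no single manager gains from a change. ∎

## REFERENCES

[1] K. J. ARROW and L. HURWICZ, "Reduction of Constrained Maxima to Saddle-Point Problems," P-704, The RAND Corporation, 1955.

[2] H. W. KUHN and A. W. TUCKER, "Nonlinear Programming," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability* (1951), pp. 481–492.

[3] K. J. ARROW and L. HURWICZ, "Decentralization and Computation in Resource Allocation," in R. W. Pfouts (ed.), *Essays in Economics and Econometrics*, University of North Carolina Press, 1960.

[4] X. CALSAMIGLIA, "Decentralized Resource Allocation and Increasing Returns," *Journal of Economic Theory*, Vol. 14 (1977), pp. 263–283.

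[5] L. HURWICZ, R. RADNER and S. REITER, "A Stochastic Decentralized Resource Allocation Process," Parts I and II, *Econometrica*, Vol. 43 (1975).

[6] R. P. O'NEILL, P. M. SOTKIEWICZ, B. F. HOBBS, M. H. ROTHKOPF and W. R. STEWART, "Efficient Market-Clearing Prices in Markets with Nonconvexities," *European Journal of Operational Research*, Vol. 164 (2005), pp. 269–285.

[7] R. T. ROCKAFELLAR, "Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming," *SIAM Journal on Control*, Vol. 12 (1974), pp. 268–285.

[8] R. M. STARR, "Quasi-Equilibria in Markets with Non-Convex Preferences," *Econometrica*, Vol. 37 (1969), pp. 25–38.

[9] J.-P. AUBIN and I. EKELAND, "Estimates of the Duality Gap in Nonconvex Optimization," *Mathematics of Operations Research*, Vol. 1 (1976), pp. 225–245.

[10] P. MILGROM and M. WATT, "A Walrasian Mechanism with Markups for Nonconvex Markets," *Review of Economic Studies*, accepted 2025.

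[11] S. S. DEY and J. XU, "Asymptotically Strong Dual of Smooth Nonconvex Problems: A Smooth Shapley–Folkman Perspective," arXiv:2601.19003, 2026.

[12] T. HÜBNER, "Why Is the European Electricity Auction Often in Equilibrium? Duality Gaps in Partially Nonconvex Optimization," arXiv:2503.02464, version of November 2026.

[13] T. GROVES, "Incentives in Teams," *Econometrica*, Vol. 41 (1973), pp. 617–631.

[14] L. MAKOWSKI and J. M. OSTROY, "Appropriation and Efficiency: A Revision of the First Theorem of Welfare Economics," *American Economic Review*, Vol. 85 (1995), pp. 808–827.

[15] M. WERETKA, "Endogenous Market Power," *Journal of Economic Theory*, Vol. 146 (2011), pp. 2281–2306.

[16] M. E. DYER and A. M. FRIEZE, "Probabilistic Analysis of the Multidimensional Knapsack Problem," *Mathematics of Operations Research*, Vol. 14 (1989), pp. 162–176.

[17] K. MULMULEY, U. V. VAZIRANI and V. V. VAZIRANI, "Matching Is as Easy as Matrix Inversion," *Combinatorica*, Vol. 7 (1987), pp. 105–113.

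[18] R. BEIER and B. VÖCKING, "Typical Properties of Winners and Losers in Discrete Optimization," *SIAM Journal on Computing*, Vol. 35 (2006), pp. 855–881.

[19] L. E. BLUME, "The Statistical Mechanics of Strategic Interaction," *Games and Economic Behavior*, Vol. 5 (1993), pp. 387–424.
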